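\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\xs}{x^{\star}}
\newcommand{\fs}{f^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Shrink}{\textsc{Shrink}}
\newcommand{\Switch}{\textsc{Switch}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\viol}{viol}

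\title{Restarted Hybrid Methods Solve Sparse Polynomial Optimisation Problems in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid methods for polynomial optimization problems (POP) run a global solver to low accuracy and then pass to Newton's method. The accuracy required for this switch can be exponentially small, even for sparse and randomly perturbed data. We show that restarting the global solver on shrinking boxes removes this obstacle. We allow arbitrary linear constraints and any number of non-convex polynomial inequalities, and we perturb only the linear term of the objective and the constant terms of the polynomial inequalities. With high probability, polynomially many solves at inverse-polynomial accuracy then give a point that passes Smale's $\alpha$-test, together with a proof that the limit of Newton's method is the unique global minimizer. For problems of fixed degree, size $S$ and treewidth $\omega$, under noise of magnitude $\sigma$, the method runs in time $(S/(\sigma\delta))^{O(\omega)}$ with probability $1-\delta$. No constraint qualification is assumed. The result covers optimal power flow with priced mismatch on networks of bounded treewidth. It does not extend to nonlinear equality constraints unless random number balancing is easy.
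\end{abstract}

\section{Introduction}

\subsection{Context: the cost of reaching Newton's basin}

We study polynomial optimization problems
\begin{equation}\label{eq:POP}
\begin{aligned}
\fs = \min_{x\in\R^n}\quad & f_c(x) := f(x)+c^\top x\\
\text{s.t.}\quad & h_i(x) := g_i(x)+b_i\ \ge 0, && i\in\I,\\
& h_j(x)\ \ge 0, && j\in\J .
\end{aligned}
\end{equation}
Here $f$ and the $m=|\I|$ functions $g_i$ are rational polynomials whose degree is at most a fixed constant $d\ge2$. The $h_j$, $j\in\J$, are rational affine functions. They include the bounds $1\pm x_k$ and define a polytope $P\subseteq[-1,1]^n$, which may be degenerate or lower-dimensional. The vector $(c,b)\in[-1,1]^{n+m}$ is a perturbation.

Relaxations such as the Moment/Sum-of-Squares hierarchy and its sparse variants \cite{Lasserre,Waki} see the whole feasible set, but on large instances they can be solved only roughly. Newton's method delivers high accuracy, but only locally. Aspman, Bareilles, Kungurtsev, Mare\v{c}ek and Tak\'a\v{c} \cite{ABKMT}, building on \cite{Liddell}, combine the two. They estimate the active set from a rough solution of a relaxation, and start Newton's method once Smale's $\alpha$-test holds for the reduced optimality system. They show that this eventually happens when the global minimizer is unique and nondegenerate. Two questions remain. How much work precedes the switch? And how can one verify that the limit of Newton's method is globally optimal? Their algorithm needs such a check, and they note that no general efficient one is available.

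Sparsity is the usual reason to hope for good answers. Bienstock and Mu\~noz \cite{BM} approximate a POP of treewidth $\omega$ by a linear program of size roughly $n\,\eps^{-\omega-1}$. Their solution may violate every constraint by $\eps$, and they show that the dependence on $1/\eps$ cannot be made logarithmic unless $\mathrm{P}=\mathrm{NP}$. Power flow feasibility is NP-hard already on trees \cite{LGV}. Exact polynomial-time algorithms exist for special box-constrained classes \cite{DPK,Khajavirad}. The dense hierarchy is generically exact \cite{Nie}, and its exact order has recently been bounded \cite{ExactOrder}, but this does not give relaxations of size polynomial in $n$.

One might expect that a little noise in the data makes Newton's basin large. The next example shows that it need not.

\begin{example}[Clustered minimizers]\label{ex:cluster}
Fix $p\ge7$. Take variables $x\in[0,1]$, $y$ and $z_1,\dots,z_p$, write $\zeta_0=x$ and $\zeta_j=2^{4p}z_j$, and consider
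\[
\min\ \tfrac12\,(y-0.9x^2-0.1x)\quad\text{s.t.}\quad
0\le\zeta_j\le\min(2\zeta_{j-1},\,2-2\zeta_{j-1}),\qquad y\ge x-\textstyle\sum_{j=1}^p4^{-j}\zeta_j .
\]
Add any linear term $c$ with $\|c\|_\infty\le10^{-3}$. We have $4^{-j}-\sum_{l>j}2^{l-j}4^{-l}\ge4^{-p}$. Backward induction on $j$ therefore shows that, for fixed $x$, it is optimal to put each $\zeta_j$ at its upper bound. Then $y$ is the piecewise linear interpolant of $x^2$ on the grid $2^{-p}\mathbb{Z}$ \cite{Yarotsky}. At a grid point $x$, the two one-sided slopes of twice the objective are
\[
(0.2+4c_y)(x-x^\circ)\pm(1+2c_y)2^{-p},\qquad x^\circ=\frac{0.1-2c_x}{0.2+4c_y},
\]
up to an error of $2^{-3p}$. So every grid point within $4\cdot2^{-p}$ of $x^\circ$ gives a strict local minimizer. These minimizers lie at mutual distance $O(2^{-p})$, and all are $O(4^{-p})$-optimal. A first phase must therefore reach accuracy $O(4^{-p})$ to be sure of selecting the right one.
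\end{example}

\subsection{Restarts and smoothed analysis}

\paragraph{Restarts}
On a box of radius $\rho$, every polynomial is affine up to terms of order $\rho^2$. A solver that treats affine terms exactly, and the other terms with relative error $\eps$, thus has absolute error $\eps\rho^2$ on this box. Under quadratic growth, such an error locates the minimizer within $O(\sqrt{\eps}\,\rho)$. A fixed $\eps$ then suffices to halve the box again and again. The difficulty is that the rescaled affine terms have size $1/\rho$, and the cost of the scheme in \cite{BM} grows polynomially with this size. We give a solver whose cost depends only on their bit length.

\paragraph{Smoothed analysis}
We scale each $f$, $g_i$ and $h_j$ ($j\in\J$) so that the absolute values of its coefficients sum to at most $1$. These data are otherwise arbitrary. The vector $(c,b)$ is drawn uniformly from $[-\sigma,\sigma]^{n+m}$, where $0<\sigma\le1$. The polytope $P$ is not perturbed. Algorithms may read the binary digits of $(c,b)$, and we count bit operations. Smoothed analysis is due to Spielman and Teng \cite{ST}. We use the notion of Beier and V\"ocking \cite{BV}: for every $\delta$, the running time is polynomial in the size, $1/\sigma$ and $1/\delta$ with probability $1-\delta$. They characterized the binary linear problems that admit such algorithms. For continuous non-convex problems, smoothed polynomial time is known for low-rank quasi-concave minimization over integral polytopes \cite{KN}.

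\subsection{Contributions and outline}

We answer both questions above for a restarted hybrid method. The precise statement is Theorem~\ref{th:main}.

\begin{theorem}[Main result, informal]
Consider a POP \eqref{eq:POP} of size $S$ and width $\omega$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} stops within $(S/(\sigma\delta))^{O(\omega)}$ bit operations. It either proves infeasibility, or returns a point from which Newton's method converges to the unique global minimizer, quadratically from the first step. Its answer is never wrong.
\end{theorem}

To our knowledge, this is the first smoothed polynomial bound for the exact global solution of sparse problems with non-convex polynomial constraints. Sparsity is used only inside the low-accuracy solver. For a general POP, the theorem reduces exact solution to polynomially many solves at inverse-polynomial accuracy.

Section~\ref{sec:coarse} constructs the low-accuracy solver, and Section~\ref{sec:restart} analyses the restarts. Section~\ref{sec:switch} gives the switching test and the certificate of global optimality. These three sections are deterministic. Section~\ref{sec:random} shows that their hypotheses hold with high probability, and Section~\ref{sec:alg} assembles the algorithm. Section~\ref{sec:eq} treats equality constraints and power flow.

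\paragraph{Notations}
The norm $\|\cdot\|$ is Euclidean, and $\|q\|_1$ is the sum of the absolute values of the coefficients of a polynomial $q$. We write $Q(x,\rho)=x+[-\rho,\rho]^n$ and
\[
\viol(x)=\max\{0,\ \max_{i\in\I}-h_i(x)\}.
\]
Note that $|f_c|\le n+1$ on $P$. The \emph{size} $S\ge n+m+|\J|$ is the bit length of the unperturbed data. Implicit constants depend only on $d$.

The \emph{graph} of \eqref{eq:POP} has a vertex for each variable and for each constraint. The variables of each monomial of $f$ form a clique. The variables of each monomial of a constraint form a clique together with that constraint. The \emph{width} $\omega\ge1$ is the treewidth of this graph. It exceeds the treewidth of the usual correlative sparsity graph by at most one. It can be much smaller, since constraints may be long sums.

\section{Coarse solution with exact linear constraints}\label{sec:coarse}

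In this section, we solve sparse systems in which only the nonlinear constraints may be violated.

\begin{definition}[Coarse problem]
A \emph{coarse problem} consists of a polytope $R=\{y: r_i(y)\ge0,\ i=1,\dots,M\}$, with $r_i$ rational and affine, and of finitely many rational polynomials $q$ with $\deg q\le d$ and $\|q\|_1\le2$. A variable that occurs in some $q$ is called \emph{nonlinear}, and $R$ must confine it to $[-1,1]$.

To \emph{solve the problem at accuracy} $\eps\in(0,1]$ is to return a rational $y\in R$ with $q(y)\ge-\eps$ for all $q$, or to assert correctly that no $y\in R$ has $q(y)\ge0$ for all $q$.
\end{definition}

\begin{theorem}[Sparse coarse solver]\label{th:coarse}
Suppose we are given a tree decomposition of the variables, with $T$ bags of size at most $w$, such that each $r_i$ and each $q$ depends on the variables of a single bag. Then the coarse problem can be solved at accuracy $\eps$ in $(2MTw/\eps)^{O(w)}$ bit operations, times a polynomial in its bit length.
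\end{theorem}

The polytope may be exponentially thin in directions that are not aligned with the axes, so a uniform grid would miss it. We use a different grid in each bag, adapted to the projection of $R$. Neighbouring grids do not match, and we repair the mismatch afterwards.

\begin{proof}
We may assume that $R\neq\emptyset$. By linear programming, compute $\bar r_i=\max_Rr_i$ and a maximizer for each $i$. Let $p$ be the average of these $M$ maximizers, so that $r_i(p)\ge\bar r_i/M$. Put $D=R-p$ and $\mathcal D=\operatorname{conv}(D\cup-D)$. Every $e\in\mathcal D$ satisfies
\begin{equation}\label{eq:D}
|\nabla r_i^\top e|\le\bar r_i\ \text{ for all } i,\qquad |e_j|\le2\ \text{ for all nonlinear variables } j .
\end{equation}

\emph{Step 1: local coordinates.} Let $Z$ be a bag, or the intersection of two adjacent bags. We compute a matrix $E_Z$ whose columns are vertices of $D$, with two properties. The restrictions of the columns to $Z$ are linearly independent, so there are at most $w$ columns. Also, every $e\in D$ satisfies $e|_Z=(E_Zu)|_Z$ for some $u$ with $\|u\|_\infty\le2$. This is a barycentric spanner in the sense of Awerbuch and Kleinberg \cite{AK}.

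To find it, use linear programming to select vertices whose restrictions form a basis of the span of $D|_Z$. While some vertex has a coordinate of absolute value above $2$ in this basis, exchange it for the corresponding column. Such a vertex is found by at most $2w$ linear programs. Each exchange at least doubles the volume spanned by the restricted columns. Vertices have polynomial bit length, so there are polynomially many exchanges.

Write $E_t$ for the matrix of the bag $t$. If $Z$ is the intersection of $t$ with a neighbour, then $E_t|_Z=(E_ZC_{tZ})|_Z$ for a unique matrix $C_{tZ}$. Its entries lie in $[-2,2]$.

\emph{Step 2: a discrete problem.} The number $G=d2^d$ is a Lipschitz constant, in the maximum norm, for every $q$ when its variables range over $[-2,2]$. Let $\tau=1/\lceil30GMTw^2/\eps\rceil$. Assign each $r_i$ and each $q$ to a bag that contains its variables. For each bag $t$ we seek a vector $u_t$ with entries in $\tau\mathbb Z\cap[-2,2]$ such that, with $y^t=p+E_tu_t$,
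\begin{itemize}
\item[(a)] $r_i(y^t)\ge-w\tau\bar r_i$ for each $r_i$ assigned to $t$;
\item[(b)] $|y^t_j|\le2$ for each nonlinear variable $j$ in $t$, and $q(y^t)\ge-2Gw\tau$ for each $q$ assigned to $t$;
\item[(c)] $\|C_{sZ}u_s-C_{tZ}u_t\|_\infty\le4w\tau$ for adjacent bags $s,t$ with intersection $Z$.
\end{itemize}
This is a constraint satisfaction problem on a tree, with at most $(4/\tau+1)^w$ values per node. Dynamic programming solves it within the stated time.

Suppose that some $y\in R$ has $q(y)\ge0$ for all $q$. Take for $u_t$ the coordinates of $(y-p)|_t$. Then $y^t$ agrees with $y$ on $t$, and $C_{sZ}u_s=C_{tZ}u_t$ by linear independence. Rounding $u_t$ to the grid moves $y^t$ by an element of $w\tau\mathcal D$, and moves each entry of $C_{tZ}u_t$ by at most $2w\tau$. By \eqref{eq:D}, the rounded vectors satisfy (a)--(c). So if the discrete problem has no solution, we may assert infeasibility.

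\emph{Step 3: repair.} Let $(u_t)$ satisfy (a)--(c). Root the tree and set $e^t=0$ at the root. For a child $t$ of $s$, with intersection $Z$, set
\[
e^t=e^s+E_Z(C_{sZ}u_s-C_{tZ}u_t).
\]
Then $y^t+e^t$ and $y^s+e^s$ agree on $Z$. The bags that contain a given variable form a subtree. Hence there is one vector $\bar y$ that agrees with $y^t+e^t$ on every bag $t$. By (c), $e^t\in4Tw^2\tau\,\mathcal D$. With $\xi=5Tw^2\tau$, (a) and \eqref{eq:D} give $r_i(\bar y)\ge-\xi\bar r_i$. Since $r_i(p)\ge\bar r_i/M$, the point
\[
y=\frac{\bar y+M\xi\,p}{1+M\xi}
\]
belongs to $R$. Moreover $\bar y-y=M\xi(y-p)\in M\xi\mathcal D$. So $|y_j-y^t_j|\le2\xi+2M\xi$ for each nonlinear variable $j$ in $t$. By (b), every $q$ satisfies $q(y)\ge-G(2w\tau+2\xi+2M\xi)\ge-6GM\xi\ge-\eps$.
\end{proof}

\section{Restarts on shrinking boxes}\label{sec:restart}

In this section, we show that a fixed coarse accuracy gives linear convergence. We fix a rooted binary tree decomposition of the graph of \eqref{eq:POP}, with $T=O(S)$ bags of size $O(\omega)$. One can be found in time $2^{O(\omega)}\poly(S)$ \cite{Korhonen}.

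Given a rational box $Q$ and rationals $a$, $v$ and $\eta>0$, the procedure $\Test(Q,a,v,\eta)$ must do one of two things. Either it asserts correctly that the set
\begin{equation}\label{eq:set}
\{x\in P\cap Q:\ f_c(x)\le v,\ \ h_i(x)\ge a\ \ (i\in\I)\}
\end{equation}
is empty, or it returns a rational $x\in P\cap Q$ with $f_c(x)\le v+\eta$ and $h_i(x)\ge a-\eta$ for all $i\in\I$.

\begin{lemma}[Second-order accuracy]\label{lem:zoom}
Let $\bar x\in[-1,1]^n$ and $\rho,\eps\in(0,1]$ be rational, and let $Q\subseteq Q(\bar x,2\rho)$. Then $\Test(Q,a,v,\eps\rho^2)$ reduces in polynomial time to solving one coarse problem at accuracy $\eps/(2\cdot3^dT)$. This problem has $\poly(S)$ constraints, and satisfies the hypothesis of Theorem~\ref{th:coarse} with $T$ bags of size $O(\omega)$.
\end{lemma}

\begin{proof}
Put $\eta=\eps\rho^2$, $\varphi_0=v-f_c$, and $\varphi_i=h_i-a$ for $i\in\I$. Add the index $0$ to every bag. Assign each monomial of $\varphi_i$ to a bag that contains $i$ and the variables of the monomial. Substitute $x=\bar x+2\rho u$ with $u\in[-1,1]^n$. In the expansion of a monomial, the terms of degree at least two in $u$ have coefficient norm at most $3^d\rho^2$. Therefore
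\[
\varphi_i(x)=\ell_i(u)+3^d\rho^2\sum_{t\ni i}q_{it}(u),
\]
where $\ell_i$ is affine, $q_{it}$ depends on the variables of the bag $t$, and $\|q_{it}\|_1\le1$. Only $\ell_i$ depends on $(c,b)$. By truncating $(c,b)$ and shifting the constant term, we obtain a rational $\tilde\ell_i$ with $\ell_i\le\tilde\ell_i\le\ell_i+\eta/2$ on $[-1,1]^n$.

Introduce variables $y_{it}\in[-1,1]$. The nonlinear constraints are $q_{it}(u)-y_{it}\ge0$. The linear constraints are the bounds on $u$ and $y$, the condition $x\in P\cap Q$, and
\[
\tilde\ell_i(u)+3^d\rho^2\sum_{t\ni i}y_{it}\ge0,\qquad i\in\{0\}\cup\I .
\]
A point of \eqref{eq:set} satisfies all of them, with $y_{it}=q_{it}(u)$. Conversely, a solution at the stated accuracy gives $x\in P\cap Q$ with $\varphi_i(x)\ge-\eta/2-\eta/2$.

It remains to make the linear constraints local. The one with index $i\in\{0\}\cup\I\cup\J$ is a sum of terms, each attached to a bag that contains $i$. These bags form a subtree. For each of them, introduce a partial-sum variable. Define it by a linear equation, as the terms attached to the bag plus the partial sums at its children, of which there are at most two. Require the top partial sum to be nonnegative. In each bag, replace the index $i$ by $y_{it}$, if present, and the at most three partial sums in this equation. The size of a bag grows by a factor of at most four.
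\end{proof}

The next property is all that the restarts need. It involves no multipliers and no active set.

\begin{definition}[Stability]\label{def:stable}
Let $\kappa\ge1$. An infeasible instance is \emph{$\kappa$-stable} if $\viol\ge1/\kappa$ on $P$. A feasible instance is \emph{$\kappa$-stable} if it has a global minimizer $\xs$ with
\begin{equation}\label{eq:growth}
f_c(x)+\kappa\viol(x)\ \ge\ \fs+\|x-\xs\|^2/\kappa\qquad\text{for all }x\in P,
\end{equation}
and if, for every $a\in[0,1/\kappa]$, there is a point $x_a\in P$ with
\begin{equation}\label{eq:calm}
f_c(x_a)\le\fs+\kappa a,\qquad h_i(x_a)\ge a\quad(i\in\I).
\end{equation}
\end{definition}

The procedure $\Shrink(\bar x,\rho)$ takes a rational $\bar x\in[-1,1]^n$ and a radius $\rho=2^{-k}$. It sets $Q=Q(\bar x,2\rho)$. For $\eps=1,\frac12,\frac14,\dots$ it performs the following steps with $\eta=\eps\rho^2$, until one of them ends the procedure.
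\begin{itemize}
\item[1.] If $\Test(Q,0,n+1,\eta)$ asserts emptiness, report that \eqref{eq:POP} is infeasible.
\item[2.] If $\Test(Q,\eta,n+1,\eta)$ asserts emptiness, pass to the next $\eps$. Otherwise start from $[v_-,v_+]=[-n-2,\,n+1]$ and bisect: the midpoint $v$ replaces $v_+$ if $\Test(Q,\eta,v,\eta)$ returns a point, and replaces $v_-$ if not. Stop when $v_+-v_-\le\eta$. Let $x'$ be the point returned for $v_+$, and put $U=v_++\eta$. Round each entry of $x'$ to the nearest multiple of $\rho/8$, and call the result $\bar x'$.
\item[3.] Run $\Test(Q',0,U,\eta)$ on the $2n$ boxes $Q'=\{x\in Q:\pm(x_j-\bar x'_j)\ge\rho/2\}$. If every run asserts emptiness, return $\bar x'$.
\end{itemize}

\begin{proposition}[Halving the box]\label{prop:shrink}
Suppose that $Q(\bar x,\rho)$ contains all global minimizers.
\begin{enumerate}
\item A report of infeasibility is correct. If $\bar x'$ is returned, then $\bar x'\in[-1,1]^n$ and $Q(\bar x',\rho/2)$ contains all global minimizers.
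\item If the instance is $\kappa$-stable, the procedure ends no later than at the first $\eps\le1/(400\kappa^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Item i)} A feasible instance has a minimizer in $Q$, so Step 1 cannot assert emptiness for it. The point $x'$ is exactly feasible, and hence $\fs\le U$. So no minimizer lies in a box discarded in Step 3. Rounding keeps the entries in $[-1,1]$, since $\pm1$ are multiples of $\rho/8$.

\emph{Item ii)} Let $\eps\le1/(400\kappa^2)$, so that $\eta<1/\kappa$. If the instance is infeasible, the test in Step 1 cannot return a point, and the procedure ends.

Suppose the instance is feasible. By \eqref{eq:growth} and \eqref{eq:calm}, $\|x_\eta-\xs\|^2\le\kappa^2\eta\le\rho^2$, so $x_\eta\in Q$. Thus $\Test(Q,\eta,v,\eta)$ returns a point whenever $v\ge f_c(x_\eta)$. It follows that the bisection takes place, that $v_-<f_c(x_\eta)$, and that $U\le\fs+(\kappa+2)\eta$.

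Let $x$ be either $x'$ or a point returned in Step 3. Then $\viol(x)\le\eta$ and $f_c(x)\le\fs+(\kappa+3)\eta$. By \eqref{eq:growth},
\[
\|x-\xs\|^2\le\kappa(2\kappa+3)\eta\le5\kappa^2\eps\rho^2<(\rho/8)^2 .
\]
A point returned in Step 3 would therefore satisfy $\|x-\bar x'\|_\infty\le\rho/8+\rho/8+\rho/16<\rho/2$, which is impossible in $Q'$. So all $2n$ runs assert emptiness.
\end{proof}

\begin{remark}[Related techniques]
Solving rescaled problems at a fixed precision is the principle of iterative refinement for linear programs \cite{GSW}, and of proximity scaling for separable convex programs \cite{HS}. Step 3 is a form of bound tightening. The role of second-order error with a small prefactor is known from the cluster problem in branch-and-bound \cite{WSB}. Here Theorem~\ref{th:coarse} makes the prefactor as small as needed at polynomial cost, however many variables there are.
\end{remark}

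\section{Switching to Newton's method with a global certificate}\label{sec:switch}

In this section, we turn a sufficiently small box into an exact description of the minimizer. For a square polynomial system $F$ with $DF(z)$ invertible, put
\[
\beta=\|DF(z)^{-1}F(z)\|,\qquad
\gamma=\sup_{k\ge2}\Big\|\frac{DF(z)^{-1}D^kF(z)}{k!}\Big\|^{1/(k-1)},\qquad
\alpha(F,z)=\beta\gamma .
\]

\begin{proposition}[Smale; see {\cite[Ch.~8]{BCSS}}]\label{prop:smale}
There is an absolute constant $\alpha_0>0$ with the following property. If $\alpha(F,z)\le\alpha_0$, then $F$ has a zero $\hat z$ with $\|z-\hat z\|\le2\beta$, and the Newton iterates $z_k$ started at $z$ satisfy $\|z_k-\hat z\|\le2^{1-2^k}\|z-\hat z\|$.
\end{proposition}

The active linear constraints may be dependent, so we select among them. For $\A\subseteq\I\cup\J$, let $\B=\B(\A)$ consist of $\A\cap\I$ and a maximal subset of $\A\cap\J$ with linearly independent gradients, chosen by a fixed rule. Let $J(x)$ be the Jacobian of $h_\B$, and put
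\[
H(x,\lambda)=\nabla^2f(x)-\sum_{i\in\A}\lambda_i\nabla^2h_i(x),\qquad
K(x,\lambda)=\begin{pmatrix}H(x,\lambda)&-J(x)^\top\\ J(x)&0\end{pmatrix}.
\]
These matrices depend on $\lambda$ only through its entries in $\A\cap\I$.

\begin{definition}[Regularity]
A global minimizer $\xs$ with active set $\A=\{i\in\I\cup\J:h_i(\xs)=0\}$ is \emph{$\theta$-regular} if $h_i(\xs)\ge\theta$ for all $i\notin\A$, and if some $\lambda^\star\in[\theta,1/\theta]^\A$ satisfies
\[
\nabla f_c(\xs)=\sum_{i\in\A}\lambda_i^\star\nabla h_i(\xs),\qquad\|K(\xs,\lambda^\star)^{-1}\|\le1/\theta .
\]
\end{definition}

This property persists when $\theta$ decreases. We can afford an exponentially small $\theta$, because the restarts converge linearly.

The procedure $\Switch(\bar x,\theta)$ sets $\A=\{i\in\I\cup\J:h_i(\bar x)\le\theta/2\}$ and $\B=\B(\A)$. By linear programming, it looks for a rational $\bar\lambda\in[\theta,1/\theta]^\A$ with
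\begin{equation}\label{eq:LP}
\Big\|\nabla f_c(\bar x)-\sum_{i\in\A}\bar\lambda_i\nabla h_i(\bar x)\Big\|_\infty\le\theta^{14},
\end{equation}
and it rejects if there is none. It then forms the point $\bar z=(\bar x,\bar\lambda_\B)$ and the reduced KKT system
\[
F(x,\lambda_\B)=\Big(\nabla f_c(x)-\sum_{i\in\B}\lambda_i\nabla h_i(x)-\sum_{j\in\A\setminus\B}\bar\lambda_j\nabla h_j,\ \ h_\B(x)\Big).
\]
Note that $DF(\bar z)=K(\bar x,\bar\lambda)$. The procedure accepts if the following three conditions hold.
\begin{itemize}
\item[(T1)] $\|F(\bar z)\|\le\theta^{13}$ and $\|DF(\bar z)^{-1}\|\le2/\theta$.
\item[(T2)] Each affine function $h_j$, $j\in\A\setminus\B$, is a linear combination of the $h_i$, $i\in\B\cap\J$.
\item[(T3)] $H(\bar x,\bar\lambda)+\theta^{-7}J(\bar x)^\top J(\bar x)\succeq(\theta/4)I$.
\end{itemize}

In this section, $O_S(\cdot)$ hides a factor $S^{O(1)}$. We use $\Switch$ only for $\theta\le\theta_0:=S^{-C_0}$. The constant $C_0=C_0(d)$ is chosen so large that each of the finitely many hidden factors below is at most $1/(100\,\theta_0)$. The procedure evaluates $h_i(\bar x)$, \eqref{eq:LP} and $F(\bar z)$ with $(c,b)$ truncated to precision $\theta^{16}$. This changes them by $O_S(\theta^{16})$, which the estimates below absorb. All other data are rational, so $\Switch$ runs in polynomial time.

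\begin{proposition}[Certified switch]\label{prop:switch}
Let $\theta\le\theta_0$ and $\bar x\in[-1,1]^n$, and suppose that $Q(\bar x,\theta^{16})$ contains all global minimizers.
\begin{enumerate}
\item If $\Switch(\bar x,\theta)$ accepts, then $\alpha(F,\bar z)\le\alpha_0$, and the $x$-part of the associated zero is the unique global minimizer.
\item If there is a $\theta$-regular global minimizer, then $\Switch(\bar x,\theta)$ accepts.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Item i)} The higher derivatives of $F$ at $\bar z$ are $O_S(\theta^{-1})$. By (T1), $\beta=O_S(\theta^{12})$ and $\gamma=O_S(\theta^{-2})$, so $\alpha(F,\bar z)\le\alpha_0$. The associated zero $(\hat x,\hat\lambda_\B)$ lies within $O_S(\theta^{12})$ of $\bar z$. Put $\hat\lambda_j=\bar\lambda_j$ for $j\in\A\setminus\B$. Then $\hat\lambda_i\ge\theta/2$ for all $i\in\A$. By (T2), $h_\A(\hat x)=0$. By the choice of $\A$, the other constraints are positive at $\hat x$. So $\hat x$ is feasible.

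Let $x$ be a global minimizer and put $\Delta=x-\hat x$, so that $\|\Delta\|=O_S(\theta^{12})$. The Lagrangian $\mathcal L=f_c-\sum_{i\in\A}\hat\lambda_ih_i$ is stationary at $\hat x$. Hence
\[
\mathcal L(x)-\mathcal L(\hat x)\ge\tfrac12\Delta^\top H(\bar x,\bar\lambda)\Delta-O_S(\theta^{11})\|\Delta\|^2 .
\]
For $i\in\A$ we have $0\le h_i(x)\le\theta^8$. Also $h_\B(x)=J(\bar x)\Delta+O_S(\theta^{12})\|\Delta\|$. Therefore
\[
\sum_{i\in\A}\hat\lambda_ih_i(x)\ge\tfrac12\theta^{-7}\|h_\B(x)\|^2\ge\tfrac12\theta^{-7}\|J(\bar x)\Delta\|^2-O_S(\theta^5)\|\Delta\|^2 .
\]
Adding the two inequalities and using (T3) gives
\[
0\ge f_c(x)-f_c(\hat x)\ge\big(\theta/8-O_S(\theta^5)\big)\|\Delta\|^2 .
\]
Thus $x=\hat x$.

\emph{Item ii)} Let $\xs$ be $\theta$-regular, with multiplier $\lambda^\star$. Write $H$, $J$, $K$ for the matrices at $(\xs,\lambda^\star)$. Since $\|\bar x-\xs\|_\infty\le\theta^{16}$, the set $\A$ is the active set of $\xs$. Condition (T2) holds, because the affine functions concerned all vanish at $\xs$ and those in $\B\cap\J$ have spanning gradients.

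The residual of $\lambda^\star$ in \eqref{eq:LP} is $O_S(\theta^{15})$, so some $\bar\lambda$ is found, and $\|F(\bar z)\|=O_S(\theta^{14})$. The vector $\sum_{i\in\A}(\bar\lambda_i-\lambda_i^\star)\nabla h_i(\xs)$ is $O_S(\theta^{14})$. It equals $J^\top\pi$ for a vector $\pi$ that agrees with $\bar\lambda-\lambda^\star$ on $\A\cap\I$. Applying $K$ to $(0,\pi)$ shows that $\|J^\top\pi\|\ge\theta\|\pi\|$, and this holds for every $\pi$. So $\bar\lambda$ and $\lambda^\star$ differ by $O_S(\theta^{13})$ on $\A\cap\I$. Hence $DF(\bar z)=K+O_S(\theta^{13})$, and (T1) follows.

The points of the manifold $\{h_\B=0\}$ near $\xs$ are feasible. By the second-order necessary condition, $H$ is positive semidefinite on $\ker J$. Let $u\in\ker J$ be a unit eigenvector of the compression of $H$ to $\ker J$, with eigenvalue $e\ge0$. Then $K(u,\pi)=(eu,0)$ for some $\pi$, and so $e\ge\theta$. Now split any vector as $u=u_0+u_1$, with $u_0\in\ker J$ and $u_1\perp\ker J$. Since $\|Ju_1\|\ge\theta\|u_1\|$ and $\|H\|=O_S(\theta^{-1})$,
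\[
u^\top Hu+\theta^{-7}\|Ju\|^2\ge\frac\theta2\|u_0\|^2+\Big(\theta^{-5}-\frac{2\|H\|^2}{\theta}-\|H\|\Big)\|u_1\|^2\ge\frac\theta2\|u\|^2 .
\]
Passing to $(\bar x,\bar\lambda)$ changes the matrix of this form by $O_S(\theta^9)$. This gives (T3).
\end{proof}

\section{Randomly perturbed instances}\label{sec:random}

In this section, $(c,b)$ is uniform on $[-\sigma,\sigma]^{n+m}$ and $\delta\in(0,1)$. We show that $\kappa$ is polynomial and that $1/\theta$ is at most exponential. The events involved are semialgebraic, hence measurable.

\begin{proposition}[Polynomial stability]\label{prop:stable}
With probability at least $1-\delta$, the instance is $\kappa$-stable for $\kappa=26(m+1)n/(\sigma\delta)$.
\end{proposition}

\begin{proof}
We may assume that $P\neq\emptyset$. Put $\Lambda=25(m+1)n/(\sigma\delta)$, so that $\kappa\ge\Lambda+1$.

\emph{Step 1: the constant terms.} Fix $c$, and define
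\[
\phi_b(t)=\min\big\{n+2,\ \inf\{f_c(x):x\in P,\ h_i(x)\ge-t\ \ (i\in\I)\}\big\}.
\]
This function is nonincreasing, and its total variation is at most $2n+3\le5n$. Call $t$ \emph{steep} if $|\phi_b(t')-\phi_b(t)|>\Lambda|t'-t|$ for some $t'$. Each steep point lies in a closed interval on which $\phi_b$ drops by more than $\Lambda$ times the length. By the Vitali covering lemma, the steep points have measure at most $25n/\Lambda$.

We have $\phi_{b+s\mathbf 1}(t)=\phi_b(s+t)$. Each point of the cube $[-\sigma,\sigma]^m$ has the form $b'+s\mathbf 1$, with $b'$ in one of the $m$ lower facets, and this parametrization has Jacobian one. So $0$ is steep with probability at most $25mn/(2\sigma\Lambda)\le\delta/2$.

Suppose that $0$ is not steep. For $x\in P$ we then have
\begin{equation}\label{eq:penalty}
f_c(x)\ge\phi_b(\viol(x))\ge\phi_b(0)-\Lambda\viol(x).
\end{equation}
If the instance is infeasible, then $\phi_b(0)=n+2$, and \eqref{eq:penalty} gives $\viol\ge1/\Lambda$ on $P$. If it is feasible, then $\phi_b(0)=\fs$. For $0\le a\le1/\kappa$ we get $\phi_b(-a)\le\fs+\Lambda a<n+2$, which gives \eqref{eq:calm}.

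\emph{Step 2: the linear term.} Fix $b$. Put $\Psi=f+\kappa\viol$ and $\mu=\sigma\delta/(4n)\ge1/\kappa$. Consider the pairs $(c',x')$ such that $\|c'\|_\infty\le\sigma-2\mu$ and $x'$ minimizes $\Psi(x)-\mu\|x\|^2+c'^\top x$ over $P$. The corresponding vectors $c=c'-2\mu x'$ form a compact set $\mathcal C\subseteq[-\sigma,\sigma]^n$. Completing the square shows that
\begin{equation}\label{eq:tilt}
\Psi(x)+c^\top x\ \ge\ \Psi(x')+c^\top x'+\mu\|x-x'\|^2\qquad\text{for all }x\in P .
\end{equation}
For two such pairs, adding the two optimality inequalities gives $(c_1'-c_2')^\top(x_1'-x_2')\le0$. Hence $\|c_1-c_2\|\ge\|c_1'-c_2'\|$. So $c\mapsto c'$ is a well-defined $1$-Lipschitz map from $\mathcal C$ onto the smaller cube. Such a map does not increase volume. Therefore $c\in\mathcal C$ with probability at least $(1-2\mu/\sigma)^n\ge1-\delta/2$.

Finally, suppose that both events occur and that the instance is feasible. By \eqref{eq:penalty}, $\Psi(x)+c^\top x\ge\fs+\viol(x)$ on $P$, with value $\fs$ at the global minimizers. So $x'$ is a global minimizer, and \eqref{eq:tilt} gives \eqref{eq:growth}.
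\end{proof}

\begin{proposition}[Exponential regularity]\label{prop:regular}
For $\kappa\ge1$, there is $\theta=\delta\,(\sigma/(2\kappa))^{\poly(S)}$ such that the following event has probability at most $\delta$: the instance is feasible and $\kappa$-stable, but its minimizer is not $\theta$-regular.
\end{proposition}

\begin{proof}
The letter $E$ denotes quantities bounded by $(2\kappa/\sigma)^{\poly(S)}$, not always the same. Consider a feasible $\kappa$-stable instance, with minimizer $\xs$ and active set $\A$. Put $A=\A\cap\I$. Let $N$ be the cone generated by the $\nabla h_j$, $j\in\A\cap\J$, and let $V=N^\perp$. Let $\Phi$ be the face of $P$ on which these $h_j$ vanish. Its direction space is $V$.

By \eqref{eq:growth}, $\xs$ minimizes $f_c+\kappa\viol$ over $P$. The first-order condition for this problem reads
\[
\nabla f_c(\xs)=\nu^\star+\sum_{i\in A}\lambda_i^\star\nabla g_i(\xs),\qquad \nu^\star\in N,\quad\lambda_i^\star\ge0,\quad\sum_{i\in A}\lambda_i^\star\le\kappa .
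\]
In particular, $\|\nu^\star\|\le\Gamma:=n+d+\kappa d$. Consider the convex body
\[
W=\Phi\times\{\nu\in N:\|\nu\|\le\Gamma\}\times[0,\kappa]^A\times[0,2]^{\I\setminus A},
\]
which has dimension $n+m$. On $W$ define
\[
\Theta(x,\nu,\lambda,s)=\Big(\nu+\sum_{i\in A}\lambda_i\nabla g_i(x)-\nabla f(x),\ \ s-g(x)\Big),
\]
where $s_i=0$ for $i\in A$. Both $W$ and $\Theta$ depend only on $\A$ and the unperturbed data. We have $(c,b)=\Theta(\xi^\star)$ for $\xi^\star=(\xs,\nu^\star,\lambda^\star_A,h_{\I\setminus A}(\xs))\in W$.

Let $\vartheta\in(0,1)$. Call $\xi\in W$ \emph{bad} if it lies within $\vartheta$ of the relative boundary of $W$, or if $D\Theta(\xi)$ has a singular value at most $\vartheta$. The diameter of $W$ and the norm of $D\Theta$ are at most $\kappa\poly(S)$. The points of the first kind have volume at most $\vartheta$ times the surface area of $W$. This is at most $E\vartheta$, since the surface area of convex bodies is monotone under inclusion. At points of the second kind, $|\det D\Theta|\le E\vartheta$. By the area formula, the image of the bad points has volume at most $E\vartheta$. There are at most $2^S$ sets $\A$. So for a suitable $\vartheta=\delta/E$, the vector $(c,b)$ avoids all these images with probability at least $1-\delta$.

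It remains to show that $\xs$ is $(\vartheta/E)$-regular if $\xi^\star$ is not bad.

\emph{Multipliers.} We have $\lambda_i^\star\ge\vartheta$ for $i\in A$. The vector $\nu^\star-(\vartheta/S)\sum_{j\in\A\cap\J}\nabla h_j$ lies in $N$. By Carath\'eodory's theorem and Cramer's rule, it is a combination of the generators with coefficients in $[0,E]$. This gives multipliers $\lambda_j^\star\in[\vartheta/S,E]$ for $j\in\A\cap\J$.

\emph{Slacks.} We have $h_i(\xs)\ge\vartheta$ for $i\in\I\setminus A$. For $j\in\J\setminus\A$, some vertex $x^\circ$ of $\Phi$ has $h_j(x^\circ)>0$, and thus $h_j(x^\circ)\ge1/E$ by rationality. The point $\xs-\frac{\vartheta}{2n}(x^\circ-\xs)$ lies in $\Phi$, where $h_j\ge0$. Hence $h_j(\xs)\ge\vartheta/E$.

\emph{The matrix $K$.} Suppose that $K(\xs,\lambda^\star)(u,\pi)=(e,e')$ has norm at most one. Write $u=u_0+u_1$ with $u_0\in V$ and $u_1\perp V$. The gradients indexed by $\B\cap\J$ form a rational basis of $V^\perp$, so $\|u_1\|\le E$. Put $\dot\nu=\sum_{j\in\B\cap\J}\pi_j\nabla h_j$, and put $\dot s_i=\nabla g_i(\xs)^\top u_0$ for $i\in\I\setminus A$. With $J_A$ the rows of $J$ indexed by $A$,
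\[
D\Theta(\xi^\star)(u_0,\dot\nu,\pi_A,\dot s)=(Hu_1-e,\ J_Au_1-e'_A,\ 0).
\]
The right-hand side has norm at most $E$. So $u_0$, $\dot\nu$ and $\pi_A$ are bounded by $E/\vartheta$, and then so is $\pi$. Hence $K(\xs,\lambda^\star)$ is invertible, and its inverse has norm at most $E/\vartheta$.
\end{proof}

\begin{remark}[Relation with the literature]
Step 1 of Proposition~\ref{prop:stable} quantifies Clarke's observation that almost all right-hand sides give calm problems \cite{Clarke}; see \cite{BHP} for diagonal perturbations of polynomial constraints. Step 2 is the contact-set argument behind Jensen's lemma \cite[Lemma~A.3]{CIL}. It plays the role of the winner gap in \cite{BV}. Proposition~\ref{prop:regular} is a crude quantitative form of the genericity theorem of Spingarn and Rockafellar \cite{SR}. Example~\ref{ex:cluster} shows that polynomial margins cannot be expected there.
\end{remark}

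\section{A restarted hybrid method}\label{sec:alg}

\subsection{Description of the algorithm}

Algorithm~\ref{alg:main} maintains a box that contains all global minimizers. It halves the box in each round, and periodically attempts the switch. It does not need to know $\sigma$, $\delta$, $\kappa$ or the regularity of the minimizer.

\begin{algorithm}[h]
\caption{Restarted hybrid method}\label{alg:main}
\begin{algorithmic}[1]
\State $x^0\gets0$
\For{$k=0,1,2,\dots$}
  \If{$16$ divides $k$, and $\theta=2^{-k/16}\le\theta_0$, and $\Switch(x^k,\theta)$ accepts}
    \State \Return the system $F$ and the starting point $\bar z$ for Newton's method
  \EndIf
  \State $x^{k+1}\gets\Shrink(x^k,2^{-k})$; stop if this call reports infeasibility
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Complexity guarantees for Algorithm~\ref{alg:main}}

\begin{theorem}[Exact global solution in smoothed polynomial time]\label{th:main}
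Consider a POP \eqref{eq:POP} of degree at most $d$, size $S$ and width $\omega$.
\begin{enumerate}
\item For every $(c,b)$, any output of Algorithm~\ref{alg:main} is correct. It reports infeasibility only for infeasible instances. If it returns $(F,\bar z)$, then $\alpha(F,\bar z)\le\alpha_0$, and the $x$-part of the associated zero is the unique global minimizer $\xs$. In particular, $O(\log\log(1/\eps))$ Newton steps give $\xs$ within $\eps$.
\item If the instance is feasible and $\kappa$-stable, then $\|x^k-\xs\|_\infty\le2^{-k}$, and the first $k$ rounds cost $(S\kappa)^{O(\omega)}\poly(k)$ bit operations.
\item Let $(c,b)$ be uniform on $[-\sigma,\sigma]^{n+m}$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm stops after solving $\poly(S,\log\frac1{\sigma\delta})$ coarse problems, each at an accuracy no smaller than $(\sigma\delta/S)^{O(1)}$. The remaining work is polynomial, and the total cost is $(S/(\sigma\delta))^{O(\omega)}$ bit operations.
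\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item i)} The box $Q(0,1)$ contains $P$. By Proposition~\ref{prop:shrink} and induction, $Q(x^k,2^{-k})$ contains all global minimizers, and any report of infeasibility is correct. The claim follows from Propositions~\ref{prop:switch} and~\ref{prop:smale}.

\emph{Item ii)} The distance bound is the invariant just proved. By Proposition~\ref{prop:shrink}, each call to $\Shrink$ tries $O(\log2\kappa)$ values of $\eps$, all at least $1/(800\kappa^2)$. In round $k$, each value needs $O(n+k+\log\kappa)$ calls to $\Test$. The entries of $x^k$ are multiples of $2^{-k-2}$, so all arguments have bit length $\poly(S,k,\log\kappa)$. By Lemma~\ref{lem:zoom}, each call is one coarse problem at accuracy $\Omega(1/(S\kappa^2))$. By Theorem~\ref{th:coarse}, it costs $(S\kappa)^{O(\omega)}\poly(k)$. A call to $\Switch$ costs $\poly(S,k)$.

\emph{Item iii)} Apply Propositions~\ref{prop:stable} and~\ref{prop:regular} with $\delta/2$. With probability at least $1-\delta$, the instance is $\kappa$-stable with $\kappa=O(S^2/(\sigma\delta))$, and it is either infeasible or has a $\theta$-regular minimizer with $\log(1/\theta)\le\poly(S,\log\frac1{\sigma\delta})$. In the first case, the first call to $\Shrink$ reports infeasibility, since returning a point would require a feasible $x'$. In the second case, Proposition~\ref{prop:switch} shows that the algorithm stops by round $16\lceil\log_2(1/\min\{\theta,\theta_0\})\rceil$. The counts in item \emph{ii)} apply to both cases and complete the proof.
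\end{proof}

In particular, the problem of Example~\ref{ex:cluster} has bounded width, and is solved in time polynomial in $p$ with high probability.

\begin{remark}[Problems without sparsity]
The reduction does not need a good tree decomposition. With a single bag, it reduces the smoothed exact solution of any POP \eqref{eq:POP} to polynomially many coarse problems at inverse-polynomial accuracy. Any method may be used to solve them.
\end{remark}

\section{Equality constraints and optimal power flow}\label{sec:eq}

Problem \eqref{eq:POP} allows linear equalities, but no nonlinear ones. In this section, we give evidence that this restriction is necessary, and then explain how power flow fits within it.

\subsection{Nonlinear equalities remain hard under perturbation}

In \emph{random number balancing}, one is given independent uniform numbers $a_1,\dots,a_N\in[0,1]$, and seeks a nonzero $e\in\{-1,0,1\}^N$ that makes $|e^\top a|$ small. The best known polynomial-time algorithm, due to Karmarkar and Karp, achieves $2^{-\Theta(\log^2N)}$. Vafa and Vaikuntanathan \cite{VV} show that $2^{-\log^{3+\eps}N}$ cannot be achieved in polynomial time, assuming the subexponential worst-case hardness of approximate lattice problems.

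\begin{proposition}[Hardness with equalities]\label{prop:hard}
Replace the constraints $g_i+b_i\ge0$ by $g_i+b_i=0$, and take $d=2$, $\omega\le2$ and $\sigma=1/4$. Suppose that, with probability $1-\delta$ and in time $\poly(S/\delta)$, some algorithm either correctly reports infeasibility or returns a point within $2^{-n}$ of the feasible set. Then a randomized polynomial-time algorithm achieves $|e^\top a|\le2^{-N^{1/7}}$ in random number balancing, with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Let $n$ be even, and put $\tau=2^{-n/2}$. Take $f=0$ and the constraints
\[
\tfrac12x_i^2-\tfrac14+b_i=0\quad(i=1,\dots,n),\qquad-\tau\le x_1+\dots+x_n\le\tau,\qquad x\in[-1,1]^n .
\]
This problem has width $2$. The equalities say that $x_i=\pm a_i$, where $a_i=(\frac12-2b_i)^{1/2}$ has density $2t$ at $t\in[0,1]$. The instance is therefore feasible if and only if $Y>0$, where $Y$ counts the $e\in\{\pm1\}^n$ with $|e^\top a|\le\tau$.

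If the entries of $e$ sum to zero, then $e^\top a$ has a symmetric log-concave density on $[-n/2,n/2]$. So $|e^\top a|\le\tau$ with probability at least $2\tau/n$. There are at least $2^n/(n+1)$ such $e$, and hence $\mathbb EY\ge2^n\tau/n^2$. Every $e^\top a$ has density at most $2$. If $e'\neq\pm e$, the pair $(e^\top a,e'^\top a)$ also has density at most $2$. To see this, condition on all $a_i$ except one where the signs agree and one where they differ. Thus $\mathbb EY^2\le8\cdot2^n\tau+8(2^n\tau)^2\le16(2^n\tau)^2$, and
\[
\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/(16n^4).
\]
Run the algorithm for the time allotted to $\delta=1/(32n^4)$. With probability at least $1/(32n^4)$, it returns a point within $2^{-n}$ of a feasible one. The signs $e$ of this point satisfy $|e^\top a|\le\tau+2n2^{-n}$.

Given $N$ uniform numbers, let $n$ be the largest even integer with $n^6\le N$. Keep each number with probability equal to its value. The kept numbers are independent with density $2t$. With probability $1-o(1)$, they fill $\Omega(n^5)$ disjoint blocks of size $n$. For each block, set $b_i=\frac14-\frac12a_i^2$, draw a fresh $c$, and run the algorithm. With probability $1-o(1)$ some block succeeds, and success can be checked. Give coefficient zero to all numbers outside that block.
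\end{proof}

\subsection{Optimal power flow}

Consider the alternating current optimal power flow problem in rectangular coordinates, as in \cite[Sec.~6]{ABKMT}. Each bus has a complex voltage and a complex generated power. The cost is quadratic in the generated power. The limits on voltage and on line flow are polynomial inequalities of degree at most four. Once the line flows are substituted, the only nonlinear equalities are the two balance equations $B_k(x)=0$ at each bus.

We use the common variant in which mismatch is allowed at a finite price. Each balance equation is replaced by the inequalities $t_k\pm B_k(x)\ge0$, and a positive multiple of $t_k$ is added to the cost. After scaling, this is a problem of the form \eqref{eq:POP}.

\begin{corollary}[Power flow with priced mismatch]
Let the network have treewidth $\omega_0\ge1$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} solves the perturbed problem to certified global optimality, or proves it infeasible, in $(S/(\sigma\delta))^{O(\omega_0)}$ bit operations. No condition on admittances, loads or voltage angles is needed. In particular, radial networks are solved in smoothed polynomial time.
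\end{corollary}

\begin{proof}
Each monomial in a constraint of a bus involves only that bus and at most one neighbour. Take a tree decomposition of the network, and replace each bus by its $O(1)$ variables and constraints. For each line limit, attach a leaf bag that contains this constraint and the variables of the two ends of the line. This shows that $\omega=O(\omega_0)$, and Theorem~\ref{th:main} applies.
\end{proof}

The output also shows whether any mismatch is used. If both inequalities of every pair belong to $\A$, then $\xs$ satisfies all balance equations exactly, with loads shifted by the perturbation. It is then globally optimal for the problem with these hard equalities as well.

\section{Conclusions}

A single switch from a global solver to Newton's method can require exponential accuracy. With restarts, inverse-polynomial accuracy is enough for a perturbed POP, and the discarded boxes supply the proof of global optimality. For bounded width, this gives exact global optimization in smoothed polynomial time, with non-convex inequalities and arbitrary linear constraints. Proposition~\ref{prop:hard} indicates that nonlinear equalities mark the limit of such results.

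Our bounds hold with high probability. We do not bound the expected running time, and the exponents are too large for direct use. It would be useful to know whether sparse moment relaxations of low order, written in the coordinates of Section~\ref{sec:coarse}, can replace the dynamic program in practice.

\end{document}
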